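# LINEAR MAPS IN THE CLARKE DERIVATIVE AND DIFFERENTIABLE SECTIONS OF NONCONVEX INTEGRAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local sections with a prescribed strict derivative are constructed for the multifunction $x\rightsquigarrow\{Tv: v(t)\in F(t,(Ex)(t))\text{ a.e.}\}$. Here the measure is nonatomic, $T$ and $E$ are compact linear operators, and $F(t,\cdot)$ is a pseudo-Lipschitz multifunction between Euclidean spaces whose Clarke derivative contains a linear map, with suitable integrable bounds. The values of $F$ need not be convex or have interior points. The sections are continuously differentiable if the linear maps can be chosen continuously on the nearby part of the graph. A Lusternik theorem and, for Lipschitz $F$, Fritz John and Kuhn-Tucker conditions follow under the usual range conditions, with no assumption on sections.

*Key words and phrases.* Clarke derivative, differentiable section, differential inclusion, Lusternik theorem, approximate convexlikeness.

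## 1. Introduction

The approach of Ioffe and Tihomirov [12] to extremal problems with a parameter rests on the Lusternik theorem, which needs a single-valued, strictly differentiable map. Khanh and Luu [13] carried this approach over to a constraint $0\in P(x,u)$. They assumed that $P$ has continuously differentiable sections matching its Clarke derivative, together with a form of convexlikeness in $u$. Their paper ends with two problems: to dispense with the assumption on sections, and to treat differential inclusions. The two problems are linked, since a nonconvex Lipschitz right-hand side may have no continuous section at all.

On the other hand, passing to function spaces is known to restore *continuous* sections [1], [4], [10], and to give continuous families of solutions of differential inclusions [5]-[7]. Such families can be kept close to a prescribed approximation [7], but the difference between two members is not controlled to first order. Linearization theorems describe tangent vectors to the solution set, see [2], [9] and recently [3]. Lipschitz or differentiable sections are available for convex values, through the Steiner point [2], [8].

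We show that for integral inclusions, which include ordinary and elliptic differential inclusions, the differentiable sections can be constructed instead of assumed. A linear map contained in the pointwise Clarke derivative yields the strict derivative of a section. If such maps are given continuously along the graph, the section is continuously differentiable, and no Frobenius condition is needed. To our knowledge these results are new for general nonconvex values, even for ordinary differential inclusions.

Let $(\Omega,dt)$ be a complete nonatomic probability space, $X$ and $W$ Banach spaces, and $1\le q<\infty$. Let
$$E:X\to L^\infty(\Omega,R^d),\qquad T:L^q(\Omega,R^n)\to W$$
be compact linear operators. Let $F:\Omega\times R^d\rightsquigarrow R^n$ be such that $t\rightsquigarrow gr F(t,\cdot)$ is measurable with closed values. For a map $\Phi:X\to W$, our constraint is $0\in P(x)$, where
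$$P(x):=\Phi(x)-TS(x),\qquad S(x):=\{v\in L^q: v(t)\in F(t,(Ex)(t))\text{ a.e.}\}.$$
We write $B(a,r)$ for a closed ball, $B$ for the closed unit ball, and $\Sigma^m:=\{\alpha\in R^m_+:\sum\alpha_i\le1\}$.

The *Clarke derivative* $D\mathcal F(y;z)$ of a multifunction $\mathcal F$ is the multifunction whose graph is the Clarke tangent cone to $gr\mathcal F$ at $(y,z)$.

**Definition 1.** A matrix $A$ is *tangent* to $\mathcal F:R^d\rightsquigarrow R^n$ at $(y_*,z_*)\in gr\mathcal F$ if $A\eta\in D\mathcal F(y_*;z_*)\eta$ for all $\eta\in R^d$.

If $A$ is tangent and $gr\mathcal F$ is closed, then for each $\kappa>0$,
$$\operatorname{dist}\big(w+A(y'-y),\mathcal F(y')\big)\le\kappa|y'-y| \tag{1}$$
for all $y,y'$ near $y_*$ and all $w\in\mathcal F(y)$ near $z_*$. Indeed, the Clarke tangent cone to $gr(\mathcal F-A)$ contains $R^d\times\{0\}$, so every limiting normal has first component zero [14, Theorem 6.28]. By the Mordukhovich criterion [14, Theorem 9.40], the pseudo-Lipschitz modulus of $\mathcal F-A$ equals the norm of its coderivative, which is thus zero.

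**Definition 2.** Let $\Xi$ be a convex set with nonempty interior in a Banach space. A map $p$ on $\Xi$ is *strictly differentiable* at $\xi_*\in\Xi$, with derivative the bounded linear map $\Lambda$, if the Lipschitz constant of $p-\Lambda$ on $\Xi\cap B(\xi_*,r)$ tends to $0$ with $r$.

A map which is strictly differentiable at every point is continuously differentiable.

## 2. Sections and necessary optimality conditions

The following theorem is the main result. Its variable $\alpha$ mixes the reference element $v_0$ with finitely many others. For $m=0$ it gives a local section of $TS$.

**Theorem 1.** *Let $x_0\in X$, $y_0=Ex_0$ and $v_0,\dots,v_m\in S(x_0)$. Let $A(t,y,z)$ be an $n\times d$ matrix, measurable in $t$ and continuous in $(y,z)$. Assume that there are $\rho>0$ and a positive $k\in L^q$ such that, for a.e. $t$ and all $i$,*

*(i) $F(t,y)\cap B(v_i(t),\rho k(t))\subset F(t,y')+k(t)|y-y'|B$ for all $y,y'\in B(y_0(t),\rho)$;*

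*(ii) $|A(t,\cdot,\cdot)|\le k(t)$ and $|v_i(t)-v_0(t)|\le k(t)$.*

*Then there are a ball $V$ around $x_0$ and a continuous map $v:V\times\Sigma^m\to L^q$, with $v(x,\alpha)\in S(x)$ and $v(x_0,0)=v_0$, such that $p:=Tv$ has the following properties.*

*(a) $p$ is Lipschitz.*

*(b) If $A_0(t):=A(t,y_0(t),v_0(t))$ is tangent to $F(t,\cdot)$ at $(y_0(t),v_0(t))$ for a.e. $t$, then $p$ is strictly differentiable at $(x_0,0)$, and*
$$p'(x_0,0)(h,\alpha)=T\Big(A_0Eh+\sum_{i=1}^m\alpha_i(v_i-v_0)\Big). \tag{2}$$

*(c) Suppose that, for a.e. $t$, $A(t,y,z)$ is tangent to $F(t,\cdot)$ at every point $(y,z)$ of its graph with $y\in B(y_0(t),\rho)$ and $z\in\bigcup_iB(v_i(t),\rho k(t))$. Then $p$ is continuously differentiable on $V\times\Sigma^m$.*

For (b) one may take $A$ independent of $(y,z)$.

The section will be a limit of convex combinations of Lipschitz sections of $\operatorname{conv}F$. These are localized Steiner points, see [2, Chapter 9] and, for Steiner points of functions, [15]. The weights switch rapidly in $t$, as in [1], [12], and are refined repeatedly, as in [5] and in convex integration [11]. The difficulty is that the resulting changes of the derivative are bounded but need not be summable. We cancel them in all directions in which earlier sections already differ from one another. What remains telescopes, because there are only $n$ directions.

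*Proof.* **Step 1. Preliminaries.** Translating the variables and replacing $F$, $A$, $T$ by $(F-v_0)/k$, $A/k$, $T(k\,\cdot)$, we may assume
$$x_0=0,\quad y_0=0,\quad v_0=0,\quad k=1,$$
and also $\rho\le1$ and $\|E\|\le1$. From now on $T$ acts on $L^\infty$. The adjoint of a compact operator is compact, so the functionals $w^*\circ T$, $\|w^*\|\le1$, form a totally bounded subset of $L^1$. In particular,
$$\|Tf\|\to0\quad\text{if }\|f\|_1\to0\text{ and }\|f\|_\infty\text{ stays bounded}. \tag{3}$$
We discard countably many null sets without comment. Constants $C$ depend only on $n,d,m$.

Let $V=B(0,\rho/32)$ and $\Xi=V\times\Sigma^m$. Since $EX$ is separable, we can choose representatives so that $(Ex)(t)$ is linear in $x$ and $|(Ex)(t)|\le\|Ex\|_\infty$ for all $t$. For $\xi=(x,\alpha)$ we write $y=y(t,\xi)=(Ex)(t)$. The set $\Xi$ is totally bounded for the pseudometric $\|E(x-x')\|_\infty+|\alpha-\alpha'|$.

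By a *field* we mean a bounded function $f(t,\xi)$, measurable in $t$ and Lipschitz for this pseudometric uniformly in $t$. It is *smooth* if each $f(t,\cdot)$ is strictly differentiable throughout $\Xi$. By dominated convergence and (3), strict differentiability of all $f(t,\cdot)$ at a point passes to integrals of $f$ in $t$ and to $Tf$.

For a finite partition of $\Omega$ into cells of positive measure, let $\mathbb E$ denote averaging over each cell. Given finitely many fields and $\varepsilon>0$, there is a partition such that, for every $\xi$, these fields oscillate by at most $\varepsilon$ on each cell. To obtain it, classify $t$ by their values on a finite net of $\Xi$. Approximating a finite net of the functionals $w^*\circ T$ by simple functions, we can also arrange that $\|Tf\|\le\varepsilon\|f\|_\infty$ when $\mathbb Ef=0$. If $g$ is one of the given fields, then writing $gf=(\mathbb Eg)f+(g-\mathbb Eg)f$ yields
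$$\|T(gf)\|\le\varepsilon(\sup|g|+\|T\|)\|f\|_\infty\quad\text{whenever }\mathbb Ef=0. \tag{4}$$

The symbol $\partial$ denotes the derivative along a segment in $\Xi$, parametrized by length for the norm $\|x\|+|\alpha|$. Statements containing $\partial$ hold at almost every point of the segment, for a.e. $t$, with bounds independent of the segment. By Fubini's theorem $\partial$ commutes with $\mathbb E$, and the increment of $Tf$ along the segment is the integral of $T\partial f$.

**Step 2. Leaves.** Consider an open ball $O\subset B(0,\rho/16)$ with center $a$ and radius $r$, and a measurable $z(t)\in F(t,a)$ such that, for some $i$,
$$|z(t)-v_i(t)|+16r\le\rho\quad\text{for all }t. \tag{5}$$
Fix a smooth probability density $\vartheta$ supported inside the unit ball of $R^n$. For $y\in O$ and $|\eta|\le1$ put
$$g=z(t)+A(t,a,z(t))(y-a),$$
$$H(t,y,\eta)=\max_{w\in F(t,y)}\Big\{\langle\eta,w-g\rangle-2\big(|w-g|^2+|y-a|^4\big)^{1/2}\Big\},$$
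$$s(t,y)=g+\int\nabla_\eta H\,\vartheta\,d\eta=g-\int H\,\nabla\vartheta\,d\eta.$$
We call $s$ the *leaf* with data $(a,r,z)$. It is measurable in $t$ and has four properties.

(L1) $s(t,y)\in\operatorname{conv}\big(F(t,y)\cap B(z(t),8|y-a|)\big)$. In particular $s(t,a)=z(t)$.

(L2) $s(t,\cdot)$ is $C$-Lipschitz on $O$.

(L3) Fix $t$, and let $A_*=A(t,y_*,z_*)$ be tangent to $F(t,\cdot)$ at $(y_*,z_*)$. For each $\varepsilon>0$ there is $\delta>0$ such that, for every leaf with $|a-y_*|<\delta$ and $|z(t)-z_*|<\delta$, the map $y\mapsto s(t,y)-A_*y$ is $\varepsilon$-Lipschitz on $\{y\in O:|y-y_*|<\delta\}$.

(L4) Under the assumption of (c), $s(t,\cdot)$ is continuously differentiable.

We verify them, omitting $t$. By (i) and (ii), $\operatorname{dist}(g,F(y))\le2|y-a|$, so $H\ge-7|y-a|$. The expression being maximized is at most $-|w-g|$. Hence the maximum is attained, and every maximizer satisfies $|w-z|\le8|y-a|$. The function $H$ is convex in $\eta$. At its points of differentiability the maximizer $w$ is unique and $\nabla_\eta H=w-g$. This gives (L1).

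Let $w$ be a maximizer at $(y,\eta)$, and suppose that $w'\in F(y')$ satisfies
$$|w'-w-A(a,z)(y'-y)|\le\kappa|y'-y|.$$
Testing $H(y',\eta)$ with $w'$ gives
$$H(y,\eta)-H(y',\eta)\le(3\kappa+2|y-a|+2|y'-a|)\,|y'-y|.$$
By (5), (i) and (ii) we may always take $\kappa=2$, which proves (L2). In the situation of (L3) we have $|w-z_*|<17\delta$. By (1) and the continuity of $A$, both $\kappa$ and $|A(a,z)-A_*|$ can then be made arbitrarily small. This proves (L3).

For (L4), strict differentiability at $a$ follows from (L3). Let $y_*\ne a$. For a.e. $\eta$ there is a unique maximizer $w_*$ at $y_*$, and maximizers at $y$ tend to $w_*$ as $y\to y_*$. The expression $G(y,w)$ being maximized is smooth near $(y_*,w_*)$. Applying (1) at this point, we get, as $y,y'\to y_*$,
$$H(y',\eta)-H(y,\eta)\ge(G_y+G_wA)(y_*,w_*)(y'-y)-o(|y'-y|).$$
Exchanging $y$ and $y'$ shows that $H(\cdot,\eta)$ is strictly differentiable at $y_*$. Dominated convergence gives (L4).

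The leaves with data $(0,\rho/16,v_i)$ are called the *roots*. The root corresponding to $v_0$ is denoted by $s_0$.

**Step 3. Mixtures and correctors.** A *mixture* $\pi$ consists of finitely many leaves $s_i$, with data $(a_i,r_i,z_i)$ and domains $O_i$, and of fields $\pi_i\ge0$ with sum $1$. We require that $\pi_i(t,\xi)=0$ unless $y(t,\xi)$ lies in a fixed compact set $K_i\subset O_i$. Mixtures are combined by combining the weights of each leaf.

Choose smooth functions $\theta_i:R^d\to[0,1]$, compactly supported in $O_i$ and equal to $1$ on $K_i$. In products with $\pi_i$ or $\partial\pi_i$, the leaf $s_i=s_i(t,y)$ may be replaced by the field $\theta_i(y)s_i$. Put
$$s_\pi=\sum\pi_is_i,\qquad D_\pi=\sum\pi_i\,\partial s_i,\qquad\Theta(\pi,w)=\sum\pi_i\big(|y-a_i|+|z_i-w|\big).$$
Then $|s_\pi|\le2$, and $|D_\pi|\le C$ by (L2). By (L1) and (i), for every $w\in R^n$,
$$|s_\pi-w|\le8\Theta(\pi,w),\quad\Theta(\pi,s_\pi)\le9\Theta(\pi,w),\quad\operatorname{dist}(w,F(t,y))\le\Theta(\pi,w). \tag{6}$$

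Let $\sigma^0$ be the mixture with all its weight on $s_0$. Given mixtures $\sigma^1,\dots,\sigma^N$ and numbers $c_l>0$, put
$$b_l=s_{\sigma^l}-s_0,\qquad Q=\sum c_lb_lb_l^{\top},\qquad\Pi=Q(I+Q)^{-1}=I-(I+Q)^{-1}.$$
We call the matrix field $\Pi$, with its defining list, a *corrector*. In the order of symmetric matrices $0\le\Pi\le I$, and $\Pi$ increases when the list is enlarged. Moreover,
$$|(I-\Pi)b_l|\le c_l^{-1/2}, \tag{7}$$
because $u=(I+Q)^{-1}b_l$ satisfies $\langle u,b_l\rangle\ge|u|^2+c_l\langle u,b_l\rangle^2$.

**Step 4. One refinement.** Let $\pi$ be a mixture, $\Pi$ a corrector, $\chi:\Xi\to[0,1]$ a smooth field independent of $t$, and $\varepsilon>0$. We construct a mixture $\pi^+$, equal to $\pi$ where $\chi=0$, and a corrector $\Pi^+\ge\Pi$ such that
$$\int\Theta(\pi^+,s_\pi)\,dt\le8\int\Theta(\pi,s_\pi)\,dt+\varepsilon, \tag{8}$$
$$\int\Theta(\pi^+,s_{\pi^+})\,dt\le\varepsilon\quad\text{where }\chi=1, \tag{9}$$
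$$\big\|T\big(\partial s_{\pi^+}-\partial s_\pi-(I-\Pi)(D_{\pi^+}-D_\pi)-(\Pi^+-\Pi)Y\big)\big\|\le\varepsilon, \tag{10}$$
with $Y$ specified below. The construction uses positive numbers $\beta$, $\zeta\le\varepsilon$, $\gamma$ and a partition. They are chosen in this order, each sufficiently small or fine in terms of the preceding choices.

*Splitting.* Take a smooth partition of unity $(\varphi_a)$ on $R^d$, indexed by the points of a lattice, with $\operatorname{supp}\varphi_a\subset B(a,\zeta)$ and $\sum_a|\nabla\varphi_a|\le C/\zeta$. Consider the finitely many pairs $(i,a)$ for which $B(a,\zeta)$ meets $K_i$. For small $\zeta$ they satisfy $B(a,2\zeta)\subset O_i$ and $4\zeta\le r_i$. By (L1), Carathéodory's theorem and measurable selection, there are measurable convex combinations
$$s_i(t,a)=\sum_{l=0}^n\omega_{ial}(t)z_{ial}(t),\qquad z_{ial}(t)\in F(t,a),\quad|z_{ial}-z_i|\le8|a-a_i|. \tag{11}$$
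The data $(a,2\zeta,z_{ial})$ satisfy (5). They define leaves $s_{ial}$, the *children* of $s_i$, to which we assign the compact set $B(a,3\zeta/2)$. Let $\pi'$ give them the weights $\pi_i\varphi_a(y)\omega_{ial}$. Put
$$u_{ia}=\sum_l\omega_{ial}s_{ial}-s_i,\qquad Y'=\sum_{i,a}\pi_i\,\partial(\varphi_a(y))\,u_{ia},\qquad Y=\chi(1-\beta)Y'.$$
Since $u_{ia}$ vanishes at $y=a$, we have $|u_{ia}|\le C\zeta$ on $B(a,\zeta)$. Hence $|Y|\le C$. Also $s_{\pi'}-s_\pi=\sum\pi_i\varphi_au_{ia}$, so
$$|s_{\pi'}-s_\pi|\le C\zeta,\qquad\partial(s_{\pi'}-s_\pi)=D_{\pi'}-D_\pi+Y'+O(\zeta), \tag{12}$$
where the constant in $O(\zeta)$ depends only on $\pi$. By (11),
$$\Theta(\pi',w)\le8\Theta(\pi,w)+9\zeta. \tag{13}$$

*Switching.* Number the children $j=1,\dots,N'$. Since the measure is nonatomic, there is $\tau:\Omega\to[0,1)$ which is uniformly distributed on each cell. Let $\phi\ge0$ be smooth and $1$-periodic, with integral $1$ over a period and support within distance $\gamma$ of the integers. Put
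$$\pi''_j=\int_{e_{j-1}}^{e_j}\phi(\tau(t)-u)\,du,\qquad e_0=0,\quad e_j=\mathbb E(\pi'_1+\dots+\pi'_j).$$
If $y$ oscillates by less than $\zeta/2$ on cells, then $\pi''$ is a mixture of the children. We have $\mathbb E\pi''=\mathbb E\pi'$, and the Lipschitz constants of the $\pi''_j$ are bounded independently of the partition. For each $\xi$, one of the weights $\pi''_j$ equals $1$ outside a set of measure at most $2N'\gamma$.

*Correction.* Let $h=s_{\pi''}-s_\pi$ and $e=\mathbb Eh$. If the fields $\theta_js_j$ oscillate by less than $\zeta$ on cells, then $\mathbb E\pi''=\mathbb E\pi'$ and (12) give $|e|\le C\zeta$. Let $\bar\sigma$ be the average of $\sigma^0,\dots,\sigma^N$, and put
$$\pi^\sharp=\bar\sigma-\frac{1-\beta}{\beta}\sum_{l=1}^Nc_l\langle b_l,(I+Q)^{-1}e\rangle(\sigma^l-\sigma^0).$$
For small $\zeta$ this is a convex combination of $\sigma^0,\dots,\sigma^N$ whose coefficients are fields. So it is a mixture, and so is
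$$\pi^+=(1-\chi)\pi+\chi\big((1-\beta)\pi''+\beta\pi^\sharp\big).$$
By construction,
$$s_{\pi^+}-s_\pi=\chi(1-\beta)(h-\Pi e)+\chi\beta(s_{\bar\sigma}-s_\pi), \tag{14}$$
$$D_{\pi^+}-D_\pi=\chi(1-\beta)(D_{\pi''}-D_\pi)+O(\beta). \tag{15}$$

To define $\Pi^+$, take each leaf $s_j$ of $\pi$ or $\pi'$ and add to the list of $\Pi$ the mixture with weight $\theta_j(y)$ on $s_j$ and the remaining weight on $s_0$. Attach the same number $c$ to all of them. The vector $Y$ is a linear combination of the new vectors $\theta_j(s_j-s_0)$, with bounded coefficients independent of $c$. By (7), we can take $c$ so large that $(I-\Pi^+)Y$ is uniformly as small as we wish.

*Proof of (8) and (9).* If the fields $|y-a_j|+|z_j-s_\pi|$ oscillate little on cells, then $\int\Theta(\pi'',s_\pi)\,dt$ is close to $\int\Theta(\pi',s_\pi)\,dt$. The contribution of $\pi^\sharp$ is at most $C\beta$. So (8) follows from (13). For (9), let $w(t)=z_j(t)$ where $\pi''_j=1$, and $w(t)=0$ where there is no such $j$. If $\chi=1$, then
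$$\int\Theta(\pi^+,w)\,dt\le2\zeta+C(N'\gamma+\beta),$$
and (6) gives (9).

*Proof of (10).* Write $f\approx f'$ if our choices make $\|T(f-f')\|$ uniformly as small as we wish. Differentiate (14). The last term contributes $O(\beta)$, and the terms containing $e$ undifferentiated contribute $O(\zeta)$. The functions $h-e$ and $\partial h-\partial e$ have zero cell averages, and their bounds do not depend on the partition. So (4) gives $(\partial\chi)h\approx0$ and $\Pi\,\partial e\approx\Pi\,\partial h$. Therefore
$$\partial s_{\pi^+}-\partial s_\pi\approx\chi(1-\beta)(I-\Pi)\,\partial h.$$
By the product rule and (12),
$$\partial h=D_{\pi''}-D_\pi+Y'+\sum_j\partial(\pi''_j-\pi'_j)\,\theta_js_j+O(\zeta).$$
The functions $\partial(\pi''_j-\pi'_j)$ also have zero cell averages and bounds independent of the partition. By (4), applied to the fields $(I-\Pi)\theta_js_j$, their contribution is $\approx0$. Now (15) and $(I-\Pi^+)Y\approx0$ give (10).

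**Step 5. The section.** Let $\pi^0$ give the roots the weights $1-\sum\alpha_i,\alpha_1,\dots,\alpha_m$, and let $\Pi_0=0$ correspond to the empty list. Put $\ell(\xi)=(\|Ex\|_2^2+|\alpha|^2)^{1/2}$. Let $\chi_j$ be a smooth function of $\ell^2$ with values in $[0,1]$, equal to $0$ for $\ell\le2^{-j-1}$ and to $1$ for $\ell\ge2^{-j}$.

For $j=0,1,\dots$ apply Step 4 to $\pi^j$, $\Pi_j$, $\chi_j$ and $\varepsilon=2^{-j}$. This gives $\pi^{j+1}$, $\Pi_{j+1}$ and $Y_j$. Write $s^j=s_{\pi^j}$ and $D_j=D_{\pi^j}$.

We claim that $\int\Theta(\pi^j,s^j)\,dt\le C2^{-j}$ on $\Xi$. By (6),
$$\int\Theta(\pi^0,s^0)\,dt\le9\int\Theta(\pi^0,0)\,dt\le C\ell(\xi).$$
If $\chi_j(\xi)=1$, the claim for $j+1$ is (9). Otherwise $\ell(\xi)<2^{-j}$, so $\pi^j=\pi^0$ at $\xi$, and the claim for $j+1$ follows from (8) and (6).

Now (8) and (6) give $\|s^{j+1}-s^j\|_1\le C2^{-j}$. Thus $s^j$ converges uniformly on $\Xi$ to a continuous map $v:\Xi\to L^1$, and
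$$\int\Theta(\pi^j,v(\xi))\,dt\le C2^{-j}. \tag{16}$$
By (16), (6) and (5), $v(\xi)(t)$ belongs to $F(t,y)\cap\bigcup_iB(v_i(t),\rho)$ for a.e. $t$. Clearly $v(0)=0$. Since $v$ is uniformly bounded, undoing the normalization gives a continuous map into $L^q$.

Sum (10) over $J\le j<J'$. Summation by parts gives
$$\|T(\partial s^{J'}-\partial s^J-Z)\|\le2^{1-J}, \tag{17}$$
where, for an arbitrary function $D_*$,
$$Z=(I-\Pi_{J'})(D_{J'}-D_*)-(I-\Pi_J)(D_J-D_*)+\sum_{j=J}^{J'-1}(\Pi_{j+1}-\Pi_j)(D_{j+1}-D_*+Y_j).$$
The terms in $D_*$ cancel. The matrices $\Pi_{j+1}-\Pi_j$ are positive semidefinite, so the sum of their norms is at most $\operatorname{tr}\Pi_{J'}\le n$. Hence
$$|Z|\le(n+2)\Big(\sup_{j\ge J}|D_j-D_*|+\sup_{j\ge J}|Y_j|\Big). \tag{18}$$
With $D_*=0$ we get $|Z|\le C$. Then (17) with $J=0$ shows that the maps $Ts^{J'}$ have a common Lipschitz constant. This proves (a).

**Step 6. Differentiability.** Fix $\xi_*\in\Xi$ and put $y_*=y(\cdot,\xi_*)$, $z_*=v(\xi_*)$. Suppose that $A_*(t)=A(t,y_*(t),z_*(t))$ is tangent at $(y_*(t),z_*(t))$ for a.e. $t$. We claim:

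$(*)$ For each $\varepsilon'>0$ there is a neighborhood of $\xi_*$ in $\Xi$ on which $p-Ts^J$ is $\varepsilon'$-Lipschitz for all large $J$.

Fix $\varepsilon>0$. Only countably many leaves have been used. So the set of $t$ for which the conclusion of (L3) holds for all of them, with a given $\delta$, is measurable. These sets increase to a set of full measure as $\delta\downarrow0$. Choose $\delta$ for which this set $\Omega'$ has measure greater than $1-\varepsilon$, and take $D_*=A_*\partial y$.

Let $t\in\Omega'$, let $s_i$ be a leaf of $\pi^j$ with positive weight at $(t,\xi)$, and put
$$o_i=|y-y_*|+|y-a_i|+|z_i-z_*|+2^{-j}.$$
Suppose that $o_i<\delta/8$, and recall that $\zeta\le2^{-j}$ at this stage. Then (L3) applies to $s_i$ near $y$. By (11), it also applies on $B(a,\zeta)$ to $s_i$ and to its children with center $a$, whenever $|a-y|\le\zeta$. Thus $|\partial s_i-D_*|\le\varepsilon$ and $|u_{ia}|\le2\varepsilon\zeta$. So this leaf contributes at most $C\varepsilon\pi^j_i$ to $|D_j-D_*|+|Y_j|$. If $o_i\ge\delta/8$, it contributes at most $C\pi^j_i\le8C\pi^j_io_i/\delta$. Consequently, on $\Omega'$,
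$$|D_j-D_*|+|Y_j|\le C\varepsilon+\frac C\delta\Big(|y-y_*|+|v(\xi)-z_*|+\Theta(\pi^j,v(\xi))+2^{-j}\Big).$$
Bound the supremum of the last two terms over $j\ge J$ by their sum. Then (16), (18) and $|Z|\le C$ give
$$\|Z\|_1\le C\varepsilon+\frac C\delta\Big(\|\xi-\xi_*\|+\|v(\xi)-v(\xi_*)\|_1+2^{-J}\Big).$$
Since $\varepsilon$ is arbitrary and $v$ is continuous, (3) and (17) give $(*)$ on integrating along segments and letting $J'\to\infty$.

Under the assumption of (b), $(*)$ holds at $\xi_*=0$. Each $s^J$ coincides with $s^0$ near $0$. By (L1)-(L3), $Ts^0$ is strictly differentiable at $0$ with derivative (2). Hence so is $p$.

Under the assumption of (c), $(*)$ holds at every point. By (L4), and since Step 4 uses only smooth operations and cell averages, all weights and correctors are smooth fields. So every $Ts^J$ is strictly differentiable at every $\xi_*$. By $(*)$ their derivatives at $\xi_*$ form a Cauchy sequence, whose limit is the strict derivative of $p$. □

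Theorem 1 gives a Lusternik theorem for the inclusion in which the solutions come in regular single-valued families.

**Theorem 2.** *Let the assumptions of Theorem 1, including that of (b), hold. Let $\Phi$ be strictly differentiable at $x_0$, with $\Phi(x_0)=Tv_0$. Assume that $L:=\Phi'(x_0)-TA_0E$ has a complemented kernel, and put*
$$\Lambda(h,\alpha)=Lh-\sum_{i=1}^m\alpha_iT(v_i-v_0).$$

*(a) If $\Lambda(X\times R^m_+)=W$, there is a Lipschitz map $w\mapsto x(w)$, defined near $0\in W$, with $x(0)=x_0$ and $w\in P(x(w))$.*

*(b) If $LX=W$, there is a map $\varphi$ from a neighborhood of $0$ in $\operatorname{Ker}L$ into $X$, strictly differentiable at $0$, such that $\varphi(0)=x_0$, $\varphi'(0)h=h$ and $0\in P(\varphi(h))$. If $\Phi$ is continuously differentiable and the assumption of Theorem 1(c) holds, then $\varphi$ parametrizes a $C^1$ manifold of solutions.*

*Proof.* The map $\Psi(x,\alpha)=\Phi(x)-p(x,\alpha)\in P(x)$ vanishes at $\xi_0=(x_0,0)$ and has strict derivative $\Lambda$ there.

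(a) Since $-\Lambda(0,(1,\dots,1))\in\Lambda(X\times R^m_+)$, there is
$$(\bar h,\bar\alpha)\in\operatorname{Ker}\Lambda\quad\text{with all }\bar\alpha_i\ge1. \tag{19}$$
The range of $L$ has finite codimension, so it is closed. As the kernel of $L$ is complemented, $\Lambda$ has a bounded linear right inverse $R_0$. For large $c$, the map $R(w)=R_0w+c\|w\|(\bar h,\bar\alpha)$ is a Lipschitz right inverse with values in $X\times R^m_+$. Near $0$, the map $w\mapsto\Psi(\xi_0+R(w))$ differs from the identity by a $\frac12$-Lipschitz map. It therefore has a local Lipschitz inverse, which gives $x(w)$.

(b) Let $P_0$ be a projection onto $\operatorname{Ker}L$. Apply the inverse function theorem for strictly differentiable maps to $x\mapsto(P_0(x-x_0),\Psi(x,0))$, and let $\varphi(h)$ be the preimage of $(h,0)$. □

We now add a parameter. Let $U$ be a set. For each $u\in U$ let $F_u$ be a multifunction as in Section 1, and let $S(x,u)$ be the corresponding set of selections. Let $Y$ and $Z$ be Banach spaces ordered by convex cones $K$ and $M$ with nonempty interiors, and let $f:X\to Y$, $g:X\to Z$. Consider the problem
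$$\text{(P)}\qquad\min f(x),\qquad g(x)\in-M,\qquad0\in\Phi(x)-TS(x,u).$$
A feasible $(x_0,u_0)$ is a *local weak minimum* if no feasible $(x,u)$ with $x$ near $x_0$ satisfies $f(x)-f(x_0)\in-\operatorname{int}K$. Dual cones are marked by a star, and again $y_0=Ex_0$.

**Theorem 3.** *Let $(x_0,u_0)$ be a local weak minimum of (P), with $\Phi(x_0)=Tv_0$ and $v_0\in S(x_0,u_0)$. Assume that*

*(i) for each $u$ there are $\rho_u>0$ and $k_u\in L^q$ such that $F_u(t,y)\subset F_u(t,y')+k_u(t)|y-y'|B$ for a.e. $t$ and all $y,y'\in B(y_0(t),\rho_u)$;*

*(ii) for each finite measurable partition $(\Omega_i)$ of $\Omega$ and all $u_i\in U$, there is $u\in U$ with $F_u(t,\cdot)=F_{u_i}(t,\cdot)$ for $t\in\Omega_i$;*

*(iii) at $x_0$, the maps $f$ and $g$ are Fréchet differentiable and $\Phi$ is strictly differentiable, and $\Phi'(x_0)X$ has finite codimension;*

*(iv) $A_0\in L^q$ is a matrix function such that $A_0(t)$ is tangent to $F_{u_0}(t,\cdot)$ at $(y_0(t),v_0(t))$ for a.e. $t$.*

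*Put $L=\Phi'(x_0)-TA_0E$. Then there is a nonzero $(\lambda_0,\mu_0,\nu_0)\in K^\star\times M^\star\times W^\star$ such that $\langle\mu_0,g(x_0)\rangle=0$,*
$$\lambda_0\circ f'(x_0)+\mu_0\circ g'(x_0)+\nu_0\circ L=0, \tag{20}$$
*and, with $\psi=T^*\nu_0$, for every $u\in U$ and a.e. $t$,*
$$\langle\psi(t),z-v_0(t)\rangle\le0\quad\text{for all }z\in F_u(t,y_0(t)). \tag{21}$$

*Let $\mathcal C$ be the convex cone generated by the vectors $T(v-v_0)$, $v\in S(x_0,u)$, $u\in U$. If $LX-\mathcal C=W$ and some $h$ satisfies $Lh\in\mathcal C$ and $g(x_0)+g'(x_0)h\in-\operatorname{int}M$, then $\lambda_0\ne0$.*

*Proof.* By (ii) and measurable selection, (21) holds as soon as $\nu_0\le0$ on $\mathcal C$. Since $L$ is a compact perturbation of $\Phi'(x_0)$, its range is closed and has finite codimension. If $LX-\mathcal C\ne W$, separation in $W/LX$ gives the conclusion with $\lambda_0=0$ and $\mu_0=0$.

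So let $LX-\mathcal C=W$. Then there are finitely many $v_i\in S(x_0,u_i)$ for which $\Lambda(X\times R^m_+)=W$, in the notation of Theorem 2. We claim that no $h$ satisfies
$$f'(x_0)h\in-\operatorname{int}K,\qquad g(x_0)+g'(x_0)h\in-\operatorname{int}M,\qquad Lh\in\mathcal C. \tag{22}$$
Suppose that $h$ does. Enlarging the list of the $v_i$, we have $\Lambda(h,\alpha)=0$ for some $\alpha\in R^m_+$. Adding a small multiple of the vector (19), we may assume that all $\alpha_i>0$.

Apply Theorem 1 in $R^{n+1}$ to the multifunction $\bigcup_{i=0}^mF_{u_i}\times\{i\}$, the selections $(v_i,i)$ and the matrix $A_0$ with a zero row appended, letting $T$ ignore the last coordinate. The assumptions hold for a sufficiently large $k\in L^q$. The last coordinate of the section defines a partition of $\Omega$. So, by (ii), each value $p(x,\alpha)$ belongs to $TS(x,u)$ for some $u$. As before, $\Psi=\Phi-p$ has strict derivative $\Lambda$ at $\xi_0=(x_0,0)$.

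Since $\Lambda$ is onto, the classical Lusternik theorem [12] gives $c>0$ with this property: if $\Psi-\Lambda$ is $c$-Lipschitz on $B(\xi,r)$ and $\|\Psi(\xi)\|\le cr$, then $\Psi$ has a zero in $B(\xi,r)$. Apply this at $\xi=\xi_0+\tau(h,\alpha)$, where $\Psi(\xi)=o(\tau)$, with a radius $r=o(\tau)$. The ball lies in $V\times\Sigma^m$ for small $\tau>0$, because all $\alpha_i>0$.

We obtain $x_\tau=x_0+\tau h+o(\tau)$ and $u_\tau$ satisfying the inclusion constraint. By (22), $f(x_\tau)-f(x_0)\in-\operatorname{int}K$ and
$$g(x_\tau)=(1-\tau)g(x_0)+\tau\big(g(x_0)+g'(x_0)h+o(1)\big)\in-M.$$
This contradicts minimality and proves the claim.

Thus the origin does not belong to the convex set
$$\{(f'(x_0)h,\ g(x_0)+g'(x_0)h,\ Lh):h\in X\}+\operatorname{int}K\times\operatorname{int}M\times(-\mathcal C).$$
This set has interior points. Indeed, by the open mapping theorem and (19), every point of the unit ball of $W$ lies in $Lh-\mathcal C$ for some $h$ in a fixed bounded set. A functional $(\lambda_0,\mu_0,\nu_0)$ separating the set from the origin has the required properties.

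For the last assertion, suppose that $\lambda_0=0$. Evaluating (20) at the given $h$ yields $\mu_0=0$. Then $\nu_0\ge0$ on $LX-\mathcal C=W$, so $\nu_0=0$, a contradiction. □

**Remark 1.** Formula (2) plays the role of the inequality assumed in the definition of approximate convexlikeness in [13, Definition 5]. Here it is a conclusion. For ordinary differential inclusions, maximum principles of the type of Theorem 3 are known by other methods, see [9]. Theorem 3 shows that the method of [12], [13] reaches them, and it needs neither an evolution structure nor invertibility of $L$.

## 3. Examples

**Example 1** (Illustration of Theorem 1). Identify $R^2$ with the complex plane and let
$$F(y)=\{z:z^2=y^3\}.$$
The values are finite sets, and $F$ has no continuous section near $0$. On the graph, let $A(y,z)$ be multiplication by $3z/(2y)$, with $A(0,0)=0$. This function is continuous, and its restriction to $|y|\le1$ has a bounded continuous extension to all $(y,z)$. It is tangent at every point of the graph. At the origin this holds because the Lipschitz constant of $F$ on $B(0,r)$ tends to $0$ with $r$. So Theorem 1(c) gives continuously differentiable sections of $TS$ near $0$, for all compact $T$ and $E$.

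The compactness of $T$ cannot be omitted. Take $X=R^2$, $(Ex)(t)=x$ and $q=2$, and let $T$ be the identity of $L^2$. Suppose that $v$ is a Lipschitz section near $0$. On a small circle write
$$v(re^{i\theta})=r^{3/2}e^{3i\theta/2}u_\theta,$$
where $u_\theta$ takes the values $\pm1$. Then
$$2\|u_\theta-u_{\theta'}\|_1=\|u_\theta-u_{\theta'}\|_2^2\le\text{const}\cdot|\theta-\theta'|^2.$$
So $u_\theta$ does not depend on $\theta$, whereas $u_{2\pi}=-u_0$. Taking for $\Omega$ a single atom shows that nonatomicity cannot be omitted either.

**Example 2** (Illustration of Theorem 2). Let $x_0$ solve $\dot x\in F(t,x)$ on $[0,1]$. Let the assumptions of Theorem 1(b) hold with $q=2$ and $v_0=\dot x_0$. Take the Hölder space $X=C^{0,1/4}([0,1],R^n)$, its inclusion $E$ into $L^\infty$, and
$$W=\{x\in X:x(0)=0\},\qquad\Phi(x)=x-x(0),\qquad(Tv)(t)=\int_0^tv.$$
Both $E$ and $T$ are compact. The operator $L$ is onto, and its kernel consists of the solutions of $\dot h=A_0(t)h$. Let $\Gamma(t,s)$ be the transition matrix of this equation.

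Theorem 2(b) gives solutions $x(\cdot,a)$ of the inclusion, with $x(0,a)=a$, for all $a$ near $a_0=x_0(0)$. The map $a\mapsto x(\cdot,a)\in X$ takes the value $x_0$ at $a_0$ and has strict derivative $\Gamma(\cdot,0)$ there. Under the assumption of Theorem 1(c), the maps $a\mapsto x(t,a)$ are local $C^1$ diffeomorphisms. This applies to the zero solution of $\dot x^2=x^3$ in the complex plane, although no continuous vector field near $0$ satisfies this relation.

Now append $x(0)-x_0(0)$ and $x(1)-x_0(1)$ to $\Phi$. Suppose that the vectors $\int_0^1\Gamma(1,t)(v_i-v_0)\,dt$ positively span $R^n$. Then Theorem 2(a) shows that every point near $x_0(1)$ is reached from $x_0(0)$ by a solution which is a Lipschitz function of that point.

**Example 3** (Illustration of Theorem 3). Let $\Omega\subset R^N$ be a smooth bounded domain with normalized Lebesgue measure. Consider the constraints
$$-\Delta x(t)\in F_u(t,x(t),\nabla x(t)),\qquad x|_{\partial\Omega}=0,\qquad x\le1.$$
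Let $X=W$ be the space of functions in $C^{1,1/2}(\overline\Omega)$ vanishing on the boundary. Take $q>2N$, $Ex=(x,\nabla x)$, $T=(-\Delta)^{-1}$, $\Phi(x)=x$ and $g(x)=x-1\in C(\overline\Omega)$. Then $E$ and $T$ are compact, and the codimension condition holds even at resonance.

Under (i), (ii) and (iv), and for a differentiable objective, Theorem 3 gives the maximum condition (21) and the adjoint equation
$$\langle\lambda_0,f'(x_0)h\rangle+\int h\,d\mu_0+\int\psi\,\big(-\Delta h-A_0(h,\nabla h)\big)\,dt=0$$
for all $h\in W^{2,q}\cap W_0^{1,q}$. Here $\mu_0$ is a nonnegative measure carried by $\{x_0=1\}$.

## 4. Final remarks

The two problems of [13] are answered here for integral inclusions whose pointwise Clarke derivative contains a linear map. Some such condition is unavoidable if differentiable sections are wanted, as $F(y)=\{|y|\}$ shows. We do not treat arbitrary multifunctions between Banach spaces. Nor do we compute the Clarke derivative of $P$ itself, so we do not claim that each of its directions is realized by a section, as assumption $(i_1)$ of [13] requires. Theorems 2 and 3 do not need this.

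The finite dimension of the values of $F$ enters through the Steiner point and through the trace bound in (18). The compactness of $E$ enters through the choice of the partitions. We do not know whether the compactness of $E$, or the continuity of $A$ in Theorem 1(c), can be removed.

## References

[1] H. A. Antosiewicz and A. Cellina, *Continuous selections and differential relations*, J. Differential Equations **19** (1975), 386-398.

[2] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[3] M. Bivas and M. Minkov, *Linearization and local controllability of nonautonomous differential inclusions*, arXiv:2611.19997 (2026).

[4] A. Bressan and G. Colombo, *Extensions and selections of maps with decomposable values*, Studia Math. **90** (1988), 69-86.

[5] A. Bressan and G. Crasta, *Extremal selections of multifunctions generating a continuous flow*, Ann. Polon. Math. **60** (1994), 101-117.

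[6] A. Cellina, *On the set of solutions to Lipschitzian differential inclusions*, Differential Integral Equations **1** (1988), 495-500.

[7] R. M. Colombo, A. Fryszkowski, T. Rzeżuchowski and V. Staicu, *Continuous selections of solution sets of Lipschitzean differential inclusions*, Funkcial. Ekvac. **34** (1991), 321-330.

[8] D. Dentcheva, *Differentiable selections and Castaing representations of multifunctions*, J. Math. Anal. Appl. **223** (1998), 371-396.

[9] H. Frankowska, *The maximum principle for an optimal solution to a differential inclusion with end points constraints*, SIAM J. Control Optim. **25** (1987), 145-157.

[10] A. Fryszkowski, *Continuous selections for a class of non-convex multivalued maps*, Studia Math. **76** (1983), 163-174.

[11] M. Gromov, *Partial Differential Relations*, Springer, Berlin, 1986.

[12] A. D. Ioffe and V. M. Tihomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

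[13] P. Q. Khanh and L. M. Luu, *Necessary optimality conditions in problems involving set-valued maps with parameters*, Acta Math. Vietnam. **26** (2001), 279-295.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] M. Sellke, *Chasing convex bodies optimally*, Proc. ACM-SIAM Symposium on Discrete Algorithms (2020), 1509-1518.
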